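# Greedy Choice Between Two Products: How Often More Reviews Raise the Worst-Case Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker sees $m$ ratings of one product and $n$ ratings of another, and greedily picks the higher average. Atanasov, Mallmann-Trenn and Seven showed that extra ratings can raise the worst-case regret of this strategy, in an example where one product has a single rating. We determine how often this happens for two products with large, comparable numbers of ratings, on any fixed scale of equally spaced ratings.

Let $N$ be large and fix any division of $k$ extra ratings between the products. For $1\le k\le c\sqrt N$, the extra ratings raise greedy's worst-case regret for a $\Theta(1/k)$ fraction of the pairs $(m,n)\in[N,2N]^2$. For $k\ge C\sqrt N$ they never do. In particular, one more rating is harmful for a positive fraction of all pairs. We find the exact constant when $1\ll k\ll\sqrt N$. The increases are of lower order than the regret itself, and they come from rational approximations to $n/m$. In the same regime, a randomized variant of greedy has strictly decreasing worst-case regret and is within $O(N^{-3/2})$ of minimax.

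## 1 Introduction

Two restaurants have a few thousand reviews each, and you plan to book the one with the higher average. Another review is about to be posted. Does your worst-case guarantee improve if you wait for it?

We study this question in the game of Atanasov, Mallmann-Trenn and Seven [1]. Nature chooses a rating distribution for each product, and a decision maker (DM) selects a product after seeing independent ratings. They prove that the greedy strategy has the optimal regret rate when all products are observed equally often. They also show that more data can hurt it. With two products and two rating levels, its worst-case regret is $1/8$ for the counts $(1,1)$ and tends to $1/4$ along $(1,k)$.

That example leaves open whether the effect needs a tiny sample or a large imbalance. The normal approximation suggests that it does, since to first order the regret decreases in both counts. We show that it needs neither.

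### 1.1 Results Overview

All results concern two products, a fixed number of rating levels, and counts of order $N$, where $N$ is large.

First, we give matching bounds on the frequency of the effect (Theorem 1). Any fixed allocation of $k\le c\sqrt N$ extra observations is harmful for a $\Theta(1/k)$ fraction of the count pairs in $[N,2N]^2$. This includes giving one more observation to both products. No allocation of $C\sqrt N$ or more is harmful. For $1\ll k\ll\sqrt N$ we obtain the limiting constant, which is the same for every number of rating levels.

Second, we identify the cause. Greedy's regret stays close to its normal approximation unless the ratio of the counts is near a fraction with small denominator (Proposition 2). Near such a fraction it has a peak, whose profile we compute (Proposition 3). For example, take two rating levels and $m$ observations per product. Adding $x\sqrt m$ observations to one product is harmful for large $m$ whenever $0<x<x_*\approx0.70$ (Corollary 4).

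Third, we show how far greedy can be improved. A dithered version of greedy benefits from every extra observation and is within $O(N^{-3/2})$ of minimax (Theorem 11). For $1\le j\le c\sqrt N$, a minimax strategy with $j$ fewer observations per product beats greedy on a $\Theta(1/j)$ fraction of the pairs (Corollary 12).

### 1.2 Related Work

In treatment choice, greedy is called the empirical success rule. Manski [11] and Manski and Tetenov [12] bound its regret, and Hirano and Porter [8] develop the first-order asymptotic theory. The leading term in our expansions is the familiar one from that theory. Schlag [14] and Stoye [16] find exact minimax rules for balanced two-treatment designs, and we use their device of rounding outcomes at random. For unbalanced designs, Guggenberger and Huang [7] approximate minimax rules numerically and report gains over the empirical success rule.

More data can also hurt in other decision problems. See Loog, Viering and Mey [10] for empirical risk minimization, and Besbes and Mouchtaki [2] for worst-case regret in the newsvendor problem. We know of no earlier result on how frequently this happens for greedy selection.

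Oscillating corrections to the normal approximation go back to Esseen [6] and are well known for binomial confidence intervals [4]. The closest technical work is by Decrouez and Hall [5], to whom we owe the idea that the two-sample correction depends on the arithmetic of the sample-size ratio. They give Diophantine conditions under which it is $O(N^{\delta-1})$ for every $\delta>0$. In our problem, one observation changes the Gaussian error probability by order $1/N$. We therefore need upper bounds with no loss, even logarithmic. We also need matching lower bounds that survive Nature's maximization.

Adding uniform noise to a count is classical [15]. Measuring inefficiency in observations follows Hodges and Lehmann [9].

## 2 The Model

### 2.1 States, Observations and Regret

We use the model of [1] with two products and $n_r\ge2$ rating levels. We rescale the ratings to $\{0,\frac1{n_r-1},\dots,1\}$, which divides every regret by $n_r-1$.

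A *state* $S$ specifies a rating distribution for each product. It is *binary* if both distributions are supported on $\{0,1\}$, and we then identify it with its pair of means $(p,q)$.

Given counts $\mathbf m=(m,n)$, the DM sees $m$ ratings of product 1 and $n$ ratings of product 2, all independent. The regret $\bar\gamma(\sigma,S)$ of a strategy $\sigma$ is the gap between the two means times the probability of selecting the worse product. The worst-case regret is its maximum over $S$. We write $\gamma^*(\mathbf m)$ for the least worst-case regret of any strategy.

### 2.2 Notation

Let $Q_N$ and $Q_N^+$ be the sets of integer pairs in $[N,2N]^2$ and $[N/2,3N]^2$. Constants depend only on $n_r$, and on $\varepsilon$ where indicated. Terms $o(1)$ refer to $N\to\infty$ with $\varepsilon$ fixed, and are uniform over the counts and states under discussion.

Let $\Phi$ and $\varphi$ be the distribution function and density of a standard normal variable $Z$, and let $\varphi_\tau$ be the density of $\tau Z$. The function $g(z)=z\Phi(-z)$ has a unique maximizer $z_*\approx0.752$, and $g''(z_*)<0$. Put
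$$
\kappa=\Phi(-z_*)=z_*\varphi(z_*),\qquad g_*=g(z_*)=\kappa z_*,\qquad s=s(\mathbf m)=\frac12\sqrt{\frac1m+\frac1n}.
$$

The *sawtooth* is $\psi(t)=\frac12-\{t\}$ for $t\notin\mathbb Z$ and $\psi(t)=0$ for $t\in\mathbb Z$, where $\{t\}$ is the fractional part. For $v\ne0$ define
$$
\psi_v(\theta)=\mathbb E\,\psi(\theta+vZ)=\sum_{l\ge1}\frac{\sin 2\pi l\theta}{\pi l}\,e^{-2\pi^2l^2v^2},\qquad \Psi(v)=\max_\theta\psi_v(\theta),
$$
and set $\Psi(0)=\frac12$.

## 3 Strategies for the Decision Maker

The *greedy strategy* $\sigma_g$ selects the higher observed average and breaks ties with a fair coin. Its worst-case regret is $\gamma_g(\mathbf m)$.

An *increment* is a nonzero vector $\mathbf k=(k_1,k_2)$ of nonnegative integers, and its size is $k=k_1+k_2$. It is *harmful* at $\mathbf m$ if $\gamma_g(\mathbf m+\mathbf k)>\gamma_g(\mathbf m)$. Let $f_N(\mathbf k)$ be the fraction of $Q_N$ at which $\mathbf k$ is harmful.

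The *dithered greedy strategy* $\sigma_{\rm di}$ has three steps.

1. Replace each rating $r$ by an independent Bernoulli$(r)$ variable.
2. Add an independent uniform variable $U_d$ on $[-\frac12,\frac12]$ to the total of product $d$.
3. Divide each total by its count and select the larger result.

Its worst-case regret is $\gamma_{\rm di}(\mathbf m)$. With two rating levels and equal counts it coincides with greedy. Its regret depends only on the two means, so for this strategy we consider only binary states.

The reversal $r\mapsto1-r$ exchanges the better and the worse product and preserves the regret of both strategies. We may therefore assume that product 2 has the larger mean.

## 4 Results: The Greedy Strategy

We state the main theorem first, followed by the two propositions behind it. The proofs occupy Sections 4.1–4.5.

**Theorem 1 (Frequency of harmful increments).** *Consider two products and fix $n_r\ge2$. There are constants $c,C>0$ such that (a) and (b) hold for all large $N$ and all increments $\mathbf k$.*

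*(a) If $k\le c\sqrt N$, then $c/k\le f_N(\mathbf k)\le C/k$.*

*(b) If $k\ge C\sqrt N$, then $f_N(\mathbf k)=0$.*

*(c) If $k\to\infty$, $k/\sqrt N\to0$ and $\mathbf k/k\to\omega=(\omega_1,\omega_2)$, then $kf_N(\mathbf k)\to\Lambda(\omega)\in(0,\infty)$, where*
$$
\Lambda(\omega)=\frac{24}{\pi^2}\int_{[1,2]^2}\frac{x+y}{|\omega_2x-\omega_1y|}\,\mathcal A\big(\lambda(x,y)\big)\,dx\,dy,\qquad
\lambda(x,y)=\frac{z_*(\omega_1y^2+\omega_2x^2)}{2\sqrt{xy}\,|\omega_2x-\omega_1y|},
$$
*and $\mathcal A(\lambda)$ is the area of $\{(v,w)\in\mathbb R\times(0,\infty):\Psi(v+w)-\Psi(v)>\lambda w\}$.*

To describe the regret at a single pair $\mathbf m\in Q_N^+$, we measure how well $n/m$ is approximated by fractions. For integers $a\ge1$ and $b$, let
$$
h_{a,b}(\mathbf m)=a\Big(1+\sqrt N\,\Big|\frac{an}m-b\Big|\Big)^2,\qquad h(\mathbf m)=\min_{a,b}h_{a,b}(\mathbf m).
$$
The minimum is attained at a coprime pair. Dirichlet's approximation theorem gives $1\le h(\mathbf m)\le4\sqrt N$.

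**Proposition 2 (Distance from the normal approximation).** *For $\mathbf m\in Q_N^+$,*
$$
\gamma_g(\mathbf m)=g_*s(\mathbf m)+O\Big(\frac1{N\,h(\mathbf m)}\Big).
$$

For coprime $a\ge1$ and $b$, put
$$
v=\frac{an-bm}{2\sqrt{m+n}}.
$$
We call $\mathbf m$ *$\varepsilon$-resonant with $(a,b)$* if $\varepsilon\le|v|\le1/\varepsilon$ and $h(\mathbf m)\ge\varepsilon a$. The second condition says that no other fraction is a much better approximation.

**Proposition 3 (Profile of a peak).** *Fix $\varepsilon\in(0,1)$. If $\mathbf m\in Q_N^+$ is $\varepsilon$-resonant with $(a,b)$, then*
$$
\gamma_g(\mathbf m)=g_*s(\mathbf m)+\frac{\kappa\Psi(v)+o(1)}{an}+O_\varepsilon(N^{-3/2}).
$$

**Proof idea.** Greedy's decision boundary is a line of slope $n/m$ through the lattice of rating totals. When the slope is near $b/a$, whole rows of lattice points lie just to one side of the line. Nature shifts both means until such a row falls on the wrong side, and gains regret of order $1/(aN)$. An increment of size $k$ lowers the Gaussian term by order $kN^{-3/2}$. The peaks with $a\lesssim\sqrt N/k$ can overcome this, and they cover a fraction of order $1/k$ of all pairs.

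**Corollary 4 (Starting from equal counts).** *Let $n_r=2$, $m\to\infty$ and $k/\sqrt m\to x\in(0,\infty)$. With $v=x/(2\sqrt2)$,*
$$
m\big(\gamma_g(m,m+k)-\gamma_g(m,m)\big)\to\kappa\Big(\Psi(v)-\frac{z_*v}2\Big).
$$
*The limit has a unique zero $x_*$, numerically about $0.70$. It is positive for $x<x_*$ and negative for $x>x_*$.*

### 4.1 Regret to first order

Let $W$ be the observed average of product 1 minus that of product 2. Write
$$
\mathbb EW=-\Delta\le0,\qquad \operatorname{Var}W=\nu^2\le s^2,\qquad z=\Delta/\nu,\qquad \eta=1-\nu^2/s^2 .
$$

**Lemma 5.** *For all counts, both $\gamma_g(\mathbf m)$ and $\gamma_{\rm di}(\mathbf m)$ equal $g_*s+O(1/\min(m,n))$. There is a constant $C_0>0$ such that, for large $N$ and $\mathbf m\in Q_N^+$, every worst state for either strategy satisfies*
$$
\eta\le C_0N^{-1/2},\qquad |z-z_*|\le C_0N^{-1/4}.\tag{1}
$$

*Proof.* We use the nonuniform Berry–Esseen inequality [3]. For independent centered variables $T_i$ with total variance $\nu^2>0$,
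$$
\Big|\mathbb P\Big[\sum T_i<x\nu\Big]-\Phi(x)\Big|\le\frac{C\sum\mathbb E|T_i|^3}{\nu^3(1+|x|)^3}.
$$
By taking limits, the same holds with a weak inequality in the event.

Let $m_0=\min(m,n)$. The centered summands of $W$ are bounded by $1/m_0$, so $\sum\mathbb E|T_i|^3\le\nu^2/m_0$. Taking $x=z$ and multiplying by $\Delta=\nu z$ gives
$$
\bar\gamma(\sigma_g,S)=\nu g(z)+O(1/m_0).
$$
This also holds when $\nu=0$, with $\nu g(z)$ read as $0$.

Dithering adds two summands bounded by $1/m_0$ and raises the standard deviation by at most $1/m_0$. The function $\nu\mapsto\Delta\Phi(-\Delta/\nu)$ has derivative $z^2\varphi(z)\le1$, so the same estimate holds for $\sigma_{\rm di}$.

We always have $\nu g(z)\le g_*s$. The binary state with means $\frac12\mp\frac12z_*s$ gives $\nu g(z)=g_*s+O(s^3)$. This proves the first claim. At a worst state, $(\nu/s)\,g(z)\ge g_*-O(N^{-1/2})$, which implies (1). ∎

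We call a state *regular* if it satisfies (1).

### 4.2 The lattice correction

Throughout Sections 4.2–4.4, $\mathbf m\in Q_N^+$ and $\alpha=n/m$. Define
$$
\tau_0=\frac m{2\sqrt{m+n}}\asymp\sqrt N,\qquad L(\beta,\xi,\tau)=\sum_{x\in\mathbb Z}\varphi_\tau(x-\xi)\,\psi(\alpha x+\beta).
$$
For $\tau\asymp\sqrt N$, the bound $|\psi|\le\frac12$ gives
$$
L=O(1),\qquad \partial L/\partial\xi=O(N^{-1/2}).\tag{2}
$$

**Lemma 6 (Comparing two binomials).** *Let $X\sim{\rm Bin}(m_1,p)$ and $Y\sim{\rm Bin}(n_1,q)$ be independent, with $m_1,n_1\in[N/4,3N]$ and $p,q\in[\frac14,\frac34]$. Let $V_1,V_2$ be their variances. For $\beta\in\mathbb R$, put $T=\alpha X+\beta-Y$ and*
$$
V=\operatorname{Var}T,\qquad \zeta=-\frac{\mathbb ET}{\sqrt V},\qquad \xi=m_1p+\frac{\alpha V_1\zeta}{\sqrt V},\qquad \tau^2=\frac{V_1V_2}V .
$$
*Then, with $\rho=N^{-1}+N^{-1/2}(|1-2p|+|1-2q|)$ and uniformly in $\beta$,*
$$
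\mathbb P[T>0]+\tfrac12\mathbb P[T=0]=\Phi(-\zeta)+\frac{\varphi(\zeta)}{\sqrt V}L(\beta,\xi,\tau)+O(\rho).
$$

*Proof.* Let $f_1,f_2$ be the normal densities with the means and variances of $X,Y$, and let $F_2$ be the distribution function of $f_2$. For an integer $x=m_1p+y\sqrt{V_1}$ with $|y|\le N^{1/10}$, Stirling's formula gives
$$
\mathbb P[X=x]=f_1(x)\big(1+O(\rho(1+y^4))\big).
$$
Here the terms of order $N^{-1/2}$ carry the factor $1-2p$. The remaining $x$ have total mass $O(e^{-cN^{1/5}})$ on both sides. Hence $\sum_x|\mathbb P[X=x]-f_1(x)|=O(\rho)$, and likewise for $Y$.

For smooth, rapidly decaying $f$, the Euler–Maclaurin formula reads
$$
\sum_{y\in\mathbb Z,\ y<t}f(y)+\tfrac12f(t)\mathbf 1\{t\in\mathbb Z\}=\int_{-\infty}^tf+\psi(t)f(t)+O\Big(\int|f''|\Big).
$$
Apply it to $f_2$ at $t=\alpha x+\beta$. Since $\int|f_2''|=O(1/N)$, the probability in the lemma equals
$$
\sum_xf_1(x)F_2(\alpha x+\beta)+\sum_xf_1(x)f_2(\alpha x+\beta)\,\psi(\alpha x+\beta)+O(\rho).
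$$
By the same formula with $t\to\infty$, the first sum is within $O(1/N)$ of its integral, which is $\Phi(-\zeta)$. In the second sum, completing the square gives $f_1(x)f_2(\alpha x+\beta)=V^{-1/2}\varphi(\zeta)\varphi_\tau(x-\xi)$. ∎

The next lemma extends this to every rating scale by conditioning on the ratings strictly between $0$ and $1$. We call these *interior* ratings.

**Lemma 7 (Regret at a regular state).** *For a regular state $S$ there are random variables $\Gamma\ge0$, $\beta$, $\xi$, $\tau$ such that*
$$
\bar\gamma(\sigma_g,S)=\nu g(z)+\frac1n\,\mathbb E\big[\Gamma L(\beta,\xi,\tau)\big]+O\Big(N^{-3/2}+\frac{\sqrt\eta}N\Big).
$$
*They satisfy $\mathbb E\Gamma=\kappa+o(1)$ and, uniformly over outcomes, $\tau=(1+o(1))\tau_0$. If $S=(p,q)$ is binary, they are nonrandom, and*
$$
\beta=0,\qquad \xi=mp+\frac{\Delta\,p(1-p)}{\nu^2}\in[mp,mq].\tag{3}
$$

*Proof.* A rating $R$ has variance $\frac14-(\mathbb ER-\frac12)^2-\mathbb E[R(1-R)]$. Each product therefore has mean $\frac12+O(\sqrt\eta)$ and gives an interior rating with probability $O(\eta)$. Let $p,q$ be the two products' probabilities of rating $1$, conditional on a rating in $\{0,1\}$. Then $p,q=\frac12+O(\sqrt\eta)$.

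Let $\mathcal F$ record the positions and values of the interior ratings, and let $J_1,J_2$ be their numbers. Given $\mathcal F$,
$$
nW=\alpha X+\beta-Y,\qquad X\sim{\rm Bin}(m-J_1,p),\quad Y\sim{\rm Bin}(n-J_2,q),
$$
where $X,Y$ are independent and $\beta$ is determined by $\mathcal F$. Define
$$
A=\frac{\mathbb E[W\mid\mathcal F]+\Delta}\nu,\qquad B=\frac{\operatorname{Var}(W\mid\mathcal F)}{\nu^2}-1 .
$$
Then $\mathbb EA=0$, and the law of total variance gives $\mathbb E[A^2+B]=0$.

The variable $A$ is a sum of $m+n$ independent centered terms, each of size $O(N^{-1/2})$ and variance $O(\eta/N)$. The variable $B$ is affine in $(J_1,J_2)$ with slopes $O(1/N)$, so its variance is $O(\eta/N)$. Since $\eta^2=O(1/N)$, we obtain
$$
\mathbb EA^2=O(\eta),\qquad \mathbb EA^4=O(1/N),\qquad \mathbb EB^2=O(1/N).\tag{4}
$$

Let $G$ be the event $J_1+J_2\le N^{2/3}$. As $\mathbb E[J_1+J_2]=O(\sqrt N)$, Hoeffding's inequality gives $\mathbb P[G^c]=O(N^{-2})$. On $G$ we have $B=o(1)$, and Lemma 6 applies with
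$$
\zeta=\frac{z-A}{\sqrt{1+B}},\qquad \sqrt V=n\nu\sqrt{1+B},\qquad \tau=(1+o(1))\tau_0,\qquad \rho=O\Big(\frac1N+\sqrt{\frac\eta N}\Big).
$$

The function $F(x,y)=\Phi\big((x-z)/\sqrt{1+y}\big)$ has bounded derivatives of each order on $\mathbb R\times[-\frac12,\frac12]$, and $F_y=\frac12F_{xx}$. So on $G$,
$$
\Phi(-\zeta)=\Phi(-z)+F_x(0,0)A+F_y(0,0)(A^2+B)+O\big(|A|^3+|AB|+B^2\big).
$$
The two middle terms have mean zero, and restricting them to $G$ changes their mean by $O(1/N)$. By (4) and Cauchy–Schwarz, the remainder has mean $O(1/N+\sqrt{\eta/N})$.

Take expectations and multiply by $\Delta=\nu z=O(N^{-1/2})$. This gives the expansion with $\Gamma=\mathbf 1_G\,z\varphi(\zeta)/\sqrt{1+B}$, where we set $\xi=0$ and $\tau=\tau_0$ off $G$. By (1) and (4), $\mathbb E\Gamma\to z_*\varphi(z_*)=\kappa$. For a binary state $\mathcal F$ is trivial, and the formula for $\xi$ in Lemma 6 becomes (3). ∎

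The error $\sqrt\eta/N$ cannot help Nature, because it comes with a loss of variance. For any fixed $C$,
$$
\nu g(z)+\frac{C\sqrt\eta}N\le g_*s-\frac{g_*s\,\eta}2+\frac{C\sqrt\eta}N\le g_*s+O(N^{-3/2}).\tag{5}
$$

### 4.3 Sums of the sawtooth

**Lemma 8.** *Let $\tau\in[\tau_0/2,2\tau_0]$. The following hold uniformly in $\beta$ and $\xi$.*

*(a) $L(\beta,\xi,\tau)=O(1/h(\mathbf m))$.*

*(b) If $\mathbf m$ is $\varepsilon$-resonant with $(a,b)$ and $\delta=a\alpha-b$, then*
$$
L(\beta,\xi,\tau)=\frac1a\,\psi_{\delta\tau}(a\beta+\delta\xi)+O_\varepsilon(N^{-1/2}).
$$

*Proof.* We use the Beurling–Vaaler approximation ([17]; see also [13, Chapter 1]). For every $H>0$ there are real trigonometric polynomials $\psi^-\le\psi\le\psi^+$ of degree less than $H$ with $\int_0^1|\psi^\pm-\psi|\le1/(2H)$. The Fourier coefficients $c_j$ of either polynomial therefore satisfy
$$
c_0=O(1/H),\qquad c_j=\frac1{2\pi ij}+O(1/H)\quad\text{for all }j\ne0.\tag{6}
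$$

The sum $L$ lies between the two sums obtained by substituting $\psi^\pm$ for $\psi$. By Poisson summation, each of these has the form
$$
\sum_{|j|<H}\ \sum_{l\in\mathbb Z}c_j\,e^{2\pi i(j\beta+(j\alpha-l)\xi)}\,e^{-2\pi^2\tau^2(j\alpha-l)^2}.\tag{7}
$$
The terms with $j=0$ contribute $O(1/H)$. For $j\neq0$, put $y_{j,l}=\sqrt N(j\alpha-l)$. The definition of $h=h(\mathbf m)$ gives $1/|j|\le(1+|y_{j,l}|)^2/h$. Since $c_j=O(1/|j|)$ for $0<|j|<H$, the term $(j,l)$ is
$$
O\big(h^{-1}e^{-cy_{j,l}^2}\big).\tag{8}
$$

(a) Take $H=h/4$. We claim that the numbers $y_{j,l}$ with $1\le j<H$ are at least $1$ apart. For equal $j$ this is clear. For $j\ne j'$ it follows from
$$
h\le|j-j'|\,(1+|y_{j,l}-y_{j',l'}|)^2,\qquad |j-j'|<h/4 .
$$
The same holds for negative $j$. Summing (8) gives $O(1/h)$.

(b) Take $H=1/(2|\delta|)$. Since $\delta\tau_0=v$, we have $H\asymp_\varepsilon\sqrt N$. Also $a\le h/\varepsilon=O_\varepsilon(\sqrt N)$. Group the terms with $j\neq0$ according to the integer $r=jb-la$. Then $j\alpha-l=(r+j\delta)/a$, where $|j\delta|<\frac12$.

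If $r\ne0$, then $|y_{j,l}|\ge\sqrt N|r|/(2a)$. Since $a,b$ are coprime, $r$ determines $j$ modulo $a$. Each group thus has $O_\varepsilon(\sqrt N/a)$ terms. Using (8), $h\ge\varepsilon a$ and $e^{-x}\le1/x$, these groups contribute
$$
O_\varepsilon\Big(\frac{\sqrt N}{a^2}\sum_{r\ge1}\frac{a^2}{Nr^2}\Big)=O_\varepsilon(N^{-1/2}).
$$

If $r=0$, then $(j,l)=(at,bt)$ for an integer $t\ne0$. Because $c_j=0$ for $|j|\ge H$, this group sums to
$$
\sum_{t\ne0}c_{at}\,e^{2\pi it(a\beta+\delta\xi)}e^{-2\pi^2t^2\delta^2\tau^2}.
$$
By (6) and $|\delta\tau|\ge\varepsilon/2$, this is $\frac1a\psi_{\delta\tau}(a\beta+\delta\xi)+O_\varepsilon(1/H)$. Both sums (7) therefore have the stated value, and so does $L$. ∎

The next lemma shows that the profile $\Psi$ is infinitely steep at its top. This lets a peak overcome the Gaussian gain for every allocation of the extra observations.

**Lemma 9.** *The function $\Psi$ is even and continuous, and it is nonincreasing on $[0,\infty)$. Moreover, $(\Psi(0)-\Psi(v))/v\to\infty$ as $v\downarrow0$.*

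*Proof.* Evenness and continuity away from $0$ follow from the series. Continuity at $0$ follows from $\Psi\le\frac12$ and $\psi_v(\sqrt v)\to\frac12$. For $v'>v>0$, the function $\psi_{v'}$ is an average of translates of $\psi_v$, which gives monotonicity.

For the last claim, note that $\frac12-\psi_v(\theta)=\mathbb E\{\theta+vZ\}$. Fix $K>0$, let $v$ be small, and take $|\theta|\le\frac12$.

- If $|\theta|\le Kv$, the fractional part is at least $\frac12$ on the event $-K-2<Z<-K-1$, whose probability does not depend on $v$.
- If $|\theta|>Kv$, the fractional part is at least $Kv$ whenever $Z$ has the sign of $\theta$ and $|Z|<1$. This event has probability above $\frac13$.

Hence $\frac12-\Psi(v)\ge Kv/3$ for all small $v$, and $K$ is arbitrary. ∎

### 4.4 Greedy's regret at a given pair of counts

*Proof of Propositions 2 and 3.* A worst state is regular by Lemma 5. At that state, Lemma 7 and (5) give
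$$
\gamma_g(\mathbf m)\le g_*s+\frac1n\mathbb E[\Gamma L]+O(N^{-3/2}).\tag{9}
$$
For lower bounds, take a binary state with $q-p=z_*s$ and $p=\frac12+O(N^{-1/2})$. It has $\eta=O(1/N)$ and $z=z_*+O(1/N)$, so it is regular for large $N$. At this state, Lemma 7 gives
$$
\gamma_g(\mathbf m)\ge g_*s+\frac{\kappa+o(1)}nL(0,\xi,\tau)-O(N^{-3/2}).\tag{10}
$$
Proposition 2 follows from (9), (10), Lemma 8(a) and $h\le4\sqrt N$.

Now let $\mathbf m$ be $\varepsilon$-resonant. Then $\delta\tau=(1+o(1))v$, so $\psi_{\delta\tau}=\psi_v+o(1)$ uniformly. The upper bound in Proposition 3 follows from (9), Lemma 8(b) and $\psi_v\le\Psi(v)$.

For the lower bound, keep $q-p=z_*s$ and increase $p$ from $\frac12$ to $\frac12+z_*s+1/(m|\delta|)$. This interval has length $O_\varepsilon(N^{-1/2})$, so (10) holds throughout with a constant depending on $\varepsilon$. By (3), $\xi$ moves continuously and increases by at least $1/|\delta|$. At some point $\delta\xi$ is therefore a maximizer of the $1$-periodic function $\psi_v$. Apply (10) and Lemma 8(b) at that point. ∎

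*Proof of Corollary 4.* Take $N=m$. At $(m,m)$ we have $\alpha=1$, and $\beta=0$ because all states are binary. Thus $L=0$, and (9) and (10) give $\gamma_g(m,m)=g_*s(m,m)+O(m^{-3/2})$.

Since $h\ge1$, the pair $(m,m+k)$ is $\varepsilon$-resonant with $(1,1)$ for some fixed $\varepsilon$. Also $m\,(s(m,m)-s(m,m+k))\to v/2$. Proposition 3 gives the limit. By Lemma 9, the function $\Psi(v)-z_*v/2$ decreases continuously and strictly from $\frac12$ to $-\infty$. ∎

### 4.5 Counting harmful pairs

**Lemma 10.** *Let $0<T_1\le T_2$. The number of $\mathbf m\in Q_N^+$ with $h_{a,b}(\mathbf m)\le T_2$ for some $b$ and some $a\le T_1$ is $O(\sqrt{T_1T_2}\,N^{3/2})$. In particular, $O(TN^{3/2})$ pairs have $h(\mathbf m)\le T$.*

*Proof.* We may assume $T_1\le\sqrt N$, since otherwise the bound is trivial. Fix $a$ and $m$. The condition forces $|an-bm|\le D$, where $D=3\sqrt{NT_2/a}\ge a$.

As $n$ runs through $m$ consecutive integers, $an\bmod m$ takes each multiple of $\gcd(a,m)$ exactly $\gcd(a,m)$ times. So at most $2D+a\le3D$ of these integers qualify. The range of $n$ is covered by $O(1)$ such blocks. Summing over $a\le T_1$ and over $m$ proves the bound. For the last statement, use $a\le h_{a,b}$. ∎

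We now prove Theorem 1. Write $\mathbf m'=(m',n')=\mathbf m+\mathbf k$. For $\mathbf m\in Q_N$,
$$
s(\mathbf m)-s(\mathbf m')\ge c\min(k,N)\,N^{-3/2}.\tag{11}
$$

#### Part (b) and the upper bound in (a)

If $\mathbf k$ is harmful at $\mathbf m$, Lemma 5 shows that the left side of (11) is $O(1/N)$. For large $N$ this forces $k=O(\sqrt N)$, which proves (b).

For $k\le N$, Proposition 2 and (11) show that every harmful pair satisfies
$$
\min\big(h(\mathbf m),h(\mathbf m')\big)\le C_1M,\qquad\text{where } M=\sqrt N/k,\tag{12}
$$
for a constant $C_1\ge1$. By Lemma 10 there are $O(N^2/k)$ such pairs.

#### Part (c)

Here $k\to\infty$ and $M\to\infty$. A *marking* of $\mathbf m$ is a coprime pair $(a,b)$ with $a\ge1$. Give a marked pair the coordinates
$$
x=\frac mN,\qquad y=\frac nN,\qquad t=\frac aM,\qquad u=\frac{an-bm}{\sqrt N},
$$
and put $u'=u+t(\omega_2-\omega_1y/x)$. A direct calculation gives
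$$
\frac{an'-bm'}{\sqrt N}=u\Big(1+\frac{k_1}m\Big)+t\,\frac{k_2-k_1y/x}k,\tag{13}
$$
which is $u'+o(1)$ for bounded $t,u$. Fix a small $\varepsilon>0$ and let
$$
K_\varepsilon=\big\{(x,y,t,u):\ x,y\in[1,2],\ \ t,|u|,|u'|\in[\varepsilon,1/\varepsilon]\big\}.
$$

*Step 1: marked pairs are equidistributed.* Define the measure $d\mu=\frac6{\pi^2x}\,dx\,dy\,dt\,du$. Let $E$ be a Jordan measurable subset of $[1,2]^2\times[\varepsilon,1/\varepsilon]\times[-1/\varepsilon,1/\varepsilon]$. We claim that $(\mu(E)+o(1))N^2/k$ marked pairs have coordinates in $E$.

Since $r=b/a$ equals $y/x+o(1)$, it suffices to count in boxes in the coordinates $(x,r,t,u)$.

- Coprime pairs have density $6/\pi^2$ in dilates of a planar region. They contribute $\frac6{\pi^2}M^2t\,dt\,dr$.
- The choice of $m$ contributes $N\,dx$.
- Given $a,b,m$, consecutive values of $n$ change $u$ by $t/k\to0$. The choice of $n$ contributes $(k/t)\,du$.

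Multiplying, and using $M^2Nk=N^2/k$ and $dr=dy/x$, proves the claim.

For large $N$, each $\mathbf m$ has at most one marking in $E$. Indeed, two such markings satisfy
$$
|a_1b_2-a_2b_1|=\frac{\sqrt N\,|a_2u_1-a_1u_2|}m=O_\varepsilon(1/k)<1,
$$
so they coincide.

*Step 2: most harmful pairs have a marking in $K_\varepsilon$.* Call $\mathbf m$ *exceptional* if $\min(h_{a,b}(\mathbf m),h_{a,b}(\mathbf m'))\le C_1M$ for some $b$ and some $a\le\varepsilon M$. By Lemma 10, there are $O(\sqrt\varepsilon\,N^2/k)$ exceptional pairs. Every other pair satisfies
$$
h(\mathbf m),\,h(\mathbf m')>\varepsilon M.\tag{14}
$$

Let $\mathbf m$ be harmful and not exceptional. The minimizer in (12) is a marking with $\varepsilon<t\le C_1$. For this marking, either $u$ or the quantity (13) has absolute value at most $3\sqrt{C_1/\varepsilon}$. For small $\varepsilon$ and large $N$, it follows that $|u|,|u'|\le1/\varepsilon$.

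The marking thus lies in $K_\varepsilon$ unless $|u|<\varepsilon$ or $|u'|<\varepsilon$. By Step 1 and $t\le C_1$, this last case covers $O(\varepsilon N^2/k)$ pairs.

*Step 3: the change in regret.* Let $\mathbf m$ be a nonexceptional pair with a marking in $K_\varepsilon$. By (13) and (14), both $\mathbf m$ and $\mathbf m'$ are $\varepsilon^2$-resonant with it. Proposition 3 and a Taylor expansion of $s$ give
$$
\frac{N^{3/2}}k\big(\gamma_g(\mathbf m')-\gamma_g(\mathbf m)\big)=I(x,y,t,u)+o(1),
$$
where
$$
I=\frac\kappa{ty}\Big[\Psi\Big(\frac{u'}{2\sqrt{x+y}}\Big)-\Psi\Big(\frac u{2\sqrt{x+y}}\Big)\Big]-\frac{g_*(\omega_1x^{-2}+\omega_2y^{-2})}{4\sqrt{1/x+1/y}} .
$$
The error $O_\varepsilon(N^{-3/2})$ of Proposition 3 has become $O_\varepsilon(1/k)=o(1)$.

Put $D=\omega_2x-\omega_1y$, which is nonzero almost everywhere, and substitute
$$
v=\frac{u\operatorname{sgn}D}{2\sqrt{x+y}},\qquad w=\frac{t|D|}{2x\sqrt{x+y}} .
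$$
Since $\Psi$ is even and $g_*=\kappa z_*$,
$$
I=\frac\kappa{ty}\big[\Psi(v+w)-\Psi(v)-\lambda(x,y)w\big],\qquad dt\,du=\frac{4x(x+y)}{|D|}\,dv\,dw .
$$
Hence $\mu\{I>0\}=\Lambda(\omega)$.

The function $\lambda^2$ is a nonconstant rational function of $y/x$. For fixed $(v,w)$, the equation $I=0$ therefore holds only on a null set of $(x,y)$. So $\mu\{I=0\}=0$.

*Step 4: conclusion.* The function $I$ is continuous on the compact set $K_\varepsilon$, and its zero set is null. Steps 1–3 therefore give
$$
kf_N(\mathbf k)=\mu\big(K_\varepsilon\cap\{I>0\}\big)+O(\sqrt\varepsilon)+o(1).
$$
Let $N\to\infty$ and then $\varepsilon\to0$. Monotone convergence yields $kf_N(\mathbf k)\to\Lambda(\omega)$.

The limit is finite by the upper bound in (a). To see that it is positive, fix any $\lambda>0$. By Lemma 9, the open set defining $\mathcal A(\lambda)$ contains $(-w,w)$ for small $w>0$. Hence $\mathcal A(\lambda)>0$.

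#### The lower bound in (a)

There is $c_0\in(0,1)$ such that $f_N(\mathbf k)\ge c_0/k$ whenever $1/c_0\le k\le c_0\sqrt N$. Otherwise some sequence would have $k\to\infty$, $k/\sqrt N\to0$ and $kf_N(\mathbf k)\to0$. Along a subsequence $\mathbf k/k$ converges, which contradicts (c).

Now let $k<1/c_0$ and $J=\lceil1/c_0\rceil$. For large $N$, the previous paragraph shows that $J\mathbf k$ is harmful at $\Omega(N^2)$ pairs $\mathbf m\in Q_N$. All but $O(N)$ of them also have $\mathbf m+J\mathbf k\in Q_N$.

For each such pair, $\mathbf k$ is harmful at one of $\mathbf m,\mathbf m+\mathbf k,\dots,\mathbf m+(J-1)\mathbf k$. Any pair arises in this way at most $J$ times. So $\mathbf k$ is harmful at $\Omega(N^2)$ pairs, and Theorem 1 is proved. ∎

## 5 Results: The Dithered Greedy Strategy

The peaks of Section 4 are absent from the minimax regret, and dithering removes them.

**Theorem 11 (Dithering restores monotonicity).** *Consider two products and fix $n_r\ge2$. The following hold for all large $N$.*

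*(a) For $\mathbf m\in Q_N^+$, both $\gamma^*(\mathbf m)$ and $\gamma_{\rm di}(\mathbf m)$ equal $g_*s(\mathbf m)+O(N^{-3/2})$.*

*(b) For $\mathbf m\in Q_N$ and every increment $\mathbf k$, we have $\gamma_{\rm di}(\mathbf m+\mathbf k)<\gamma_{\rm di}(\mathbf m)$.*

**Proof idea.** Dithering averages the sawtooth over a full period. For the lower bound, we choose two states for which greedy is a Bayes strategy and its lattice correction cancels by symmetry. Monotonicity needs more precision than (a) provides, so we compare consecutive counts at a single state.

### 5.1 The minimax regret

*Proof of Theorem 11(a).* For the upper bound, take a worst state for $\sigma_{\rm di}$. It is regular. Condition on $U_1,U_2$ and apply Lemma 6 with $\beta=\alpha U_1-U_2$, which is bounded and has mean zero. Then $\zeta=z-\beta/\sqrt V$, so $\mathbb E\,\Phi(-\zeta)=\Phi(-z)+O(1/N)$.

The parameter $\tau$ does not depend on $\beta$. The parameters $\zeta$ and $\xi$ differ from their values at $\beta=0$ by $O(N^{-1/2})$ and $O(1)$. By (2), freezing them at those values changes the lattice term by $O(1/N)$. The frozen term has mean zero, because $\mathbb E\,\psi(\alpha x+\beta)=0$ for every $x$.

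The regret is therefore $\nu g(z)+O(N^{-3/2}+\sqrt\eta/N)$. By (5), this is at most $g_*s+O(N^{-3/2})$.

For the lower bound, put $\ell=z_*/s$ and define $p,q$ by
$$
\log\frac p{1-p}=-\frac\ell m,\qquad \log\frac q{1-q}=\frac\ell n .
$$
The binary states $(p,q)$ and $(1-p,1-q)$ have the same gap and opposite best products. Their likelihood ratio is $e^{-2\ell W}$, so greedy is a Bayes strategy for the uniform prior on them. It has the same regret at both. That regret is thus a lower bound on $\gamma^*(\mathbf m)$.

We have
$$
p=\frac12-\frac\ell{4m}+O(N^{-3/2}),\qquad q=\frac12+\frac\ell{4n}+O(N^{-3/2}).
$$
Hence $\Delta=z_*s+O(N^{-3/2})$ and $\eta=O(1/N)$. By (3), $\xi=m/2+O(N^{-1/2})$.

Since $\psi(\alpha(m-x))=\psi(n-\alpha x)=-\psi(\alpha x)$, we have $L(0,m/2,\tau)=0$. By (2), $L(0,\xi,\tau)=O(1/N)$. Lemma 7 now gives $\gamma^*(\mathbf m)\ge g_*s-O(N^{-3/2})$. As $\gamma^*\le\gamma_{\rm di}$, the claim follows. ∎

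### 5.2 Every extra observation helps

*Proof of Theorem 11(b).* For $k>N$ the claim follows from Lemma 5 and (11). It therefore suffices to treat a unit step within $Q_N^+$. By symmetry between the products, let the step be from $(m,n)$ to $(m,n+1)$.

Fix a worst state $(p,q)$ for $(m,n+1)$. By Lemma 5, $p,q\to\frac12$ and $\Delta/s\to z_*$. Let $P_n$ and $P_{n+1}$ be the error probabilities at this state before and after the step.

The centered, dithered average of $n$ Bernoulli$(q)$ ratings has characteristic function
$$
\chi_{n,q}(t)=\frac{\sin(t/2n)}{t/2n}\,e^{-itq}\big(1-q+qe^{it/n}\big)^n .
$$
Fourier inversion gives
$$
P_n=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\Big[e^{-it\Delta}\chi_{m,p}(t)\,\overline{\chi_{n,q}(t)}\Big]\frac{dt}t .
$$

We first bound the range $t\ge N^{3/5}$. With $y=t/2n$, we have $|\chi_{n,q}(t)|^2\le y^{-2}\sin^2y\;e^{-cn\sin^2y}$. Splitting at $y=\pi/2$ gives
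$$
\int_{N^{3/5}}^\infty|\chi_{n,q}(t)|^2\frac{dt}t\le O\big(e^{-cN^{1/5}}\big)+\int_{\pi/2}^\infty\frac{\sin^2y}{y^3}e^{-cn\sin^2y}\,dy=O(N^{-3/2}).
$$
The same bound holds for $\chi_{m,p}$ and $\chi_{n+1,q}$. By Cauchy–Schwarz, this range contributes $O(N^{-3/2})$ to both $P_n$ and $P_{n+1}$.

For $t\le N^{3/5}$, treat $n$ as a real variable. Taylor expansion gives
$$
\frac\partial{\partial n}\log\chi_{n,q}(t)=\frac{q(1-q)t^2}{2n^2}+O\Big(\frac{t^2+t^3}{N^3}\Big),
$$
so uniformly in this range,
$$
\frac{\chi_{n+1,q}(t)}{\chi_{n,q}(t)}-1=\frac{t^2}{8n^2}\,(1+o(1)).
$$

Substitute $t=x/s$. The product $\chi_{m,p}\overline{\chi_{n,q}}$ converges pointwise to $e^{-x^2/2}$ and is bounded in modulus by $e^{-cx^2}$ on this range. Since $n^2s^2\asymp N$, dominated convergence yields
$$
8n^2s^2(P_{n+1}-P_n)\to-\frac1\pi\int_0^\infty x\sin(z_*x)e^{-x^2/2}\,dx=-\kappa<0 .
$$
This holds along every sequence of counts in $Q_N^+$. Hence, for all large $N$,
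$$
\gamma_{\rm di}(m,n+1)=\Delta P_{n+1}<\Delta P_n\le\gamma_{\rm di}(m,n).\qquad∎
$$

### 5.3 How many observations greedy wastes

**Corollary 12.** *Consider two products and fix $n_r\ge2$. There is $c>0$ such that, for large $N$ and integers $1\le j\le c\sqrt N$, the inequality*
$$
\gamma^*(m-j,n-j)<\gamma_g(m,n)
$$
*holds for a $\Theta(1/j)$ fraction of the pairs $(m,n)\in Q_N$.*

*Proof.* The inequality holds whenever $(j,j)$ is harmful at $(m-j,n-j)$. By Theorem 1(a), this gives $\Omega(N^2/j)-O(jN)$ pairs in $Q_N$, where the second term accounts for the boundary. For small $c$ this is $\Omega(N^2/j)$.

Conversely, suppose the inequality holds. Theorem 11(a), Proposition 2 and $h\le4\sqrt N$ give $jN^{-3/2}=O(1/(Nh(\mathbf m)))$. So $h(\mathbf m)=O(\sqrt N/j)$, and Lemma 10 leaves $O(N^2/j)$ pairs. ∎

## 6 Conclusions

For two products, the nonmonotonicity found in [1] persists at arbitrarily large, comparable counts and for every fixed number of rating levels. An increment of size $k\le c\sqrt N$ raises greedy's worst-case regret for a $\Theta(1/k)$ fraction of the pairs. Order $\sqrt N$ extra observations are necessary and sufficient to rule out an increase everywhere in $[N,2N]^2$.

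The increases are at most $O(1/N)$, against a regret of order $N^{-1/2}$, so greedy remains optimal to first order. In this regime, random rounding followed by dithering removes them.

Three cases are not treated here: three or more products, counts of very different orders, and the existence of a limit for $f_N(\mathbf k)$ when $\mathbf k$ is fixed.
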